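# Convergence Speed versus Dwell Time in Event-Triggered Control of Linear Time-Delay Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a time-delay system can be made to converge when its input is held constant for at least $h$ time units between updates. For linear retarded systems with commensurate delays and infinitely many characteristic roots, the answer is governed by an effective delay $\tau_*>0$. For large $b$, guaranteeing decay rate $b$ with overshoot $M$ forces $h\le Ce^{-b\tau_*}(b+\ln M)$, whatever the controller and the triggering rule. If the system is null controllable, a fixed periodic schedule attains this bound up to a constant factor for $C_*b\le\ln M\le e^{b\tau_*}$. For these systems and small $h$, the fastest decay from a generic initial function is $(h/t)^{t/\tau_*}$, up to an exponential factor. For fully actuated systems whose longest delay has a non-nilpotent coefficient, the memoryless rule of Zhang, Gharesifard and Braverman has the optimal order of dwell time among all controllers with bounded overshoot.

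## I. Introduction

An event-triggered controller holds its output until a condition on the measurements calls for a new value [1]. Two figures of merit compete in its design: the speed of convergence, and the dwell time, that is, the least time between updates. For a controllable linear plant without delay, the second places no limit on the first. Almost every sampling period preserves controllability [2], so a held input brings the state to rest in finite time.

State delays make updates harder to separate, and the relative rule of [1] can then produce Zeno behavior [3]. Zhang, Gharesifard and Braverman [4] removed this difficulty by adding a term $ae^{-bt}$ to the threshold. Their rule stores no delayed states. It has a positive dwell time when $b$ is below the rate certified by a Lyapunov functional. The dwell time obtained in the proof of [4, Theorem 2] contains the factor $e^{-b\tau}$, where $\tau$ is the largest delay. Is this exponential price due to the proof, to the rule, or to the plant?

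Later work established stability and excluded Zeno behavior for every $b>0$ [5], and treated linear systems through a Halanay-type inequality [6], [7]. These results are sufficient conditions for particular rules. Necessary conditions for a prescribed decay rate are known in terms of bit rates [8], [9], including when event times carry information [10]. The underlying entropy has also been studied in infinite dimensions [11]. Such bounds do not limit the number of updates when each update carries real numbers. For held inputs in infinite dimensions, approximate null controllability of the heat equation is proved in [12]. We know of no earlier matching bounds on the dwell time of a retarded system over all controllers.

*Statement of Contributions.* We consider linear systems with commensurate delays whose effective delay $\tau_*\le\tau$ (Definition 1) is positive.

- A large decay rate $b$ requires at least $ce^{b\tau_*}$ updates within a time of order $b+\ln M$, where $M$ is the overshoot. This holds even if update times and values are chosen with full knowledge of the plant and its history. A local version holds for nonlinear systems with such a linearization (Theorem 2 and Corollary 1).
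- For fully actuated systems with $\tau_*=\tau$, the rule of [4] with a suitable gain attains the optimal order $e^{-b\tau}$ at bounded overshoot (Theorem 3).
- For every null controllable system, the optimal dwell time has exact order $e^{-b\tau_*}\ln M$ when $b$ is large and $C_*b\le\ln M\le e^{b\tau_*}$ (Theorem 4).
- For these systems, a small dwell time $h$ allows the decay $(Ch/t)^{t/\tau_*}$. For generic initial functions, only the constant $C$ can be improved (Theorem 5).

The necessary condition adapts the volume argument of data-rate theory [8], [9] to inputs with free switching times. The construction combines lifting [13] with deconvolution by two windows of irrational length ratio [14].

Section II collects notation and tools. Section III contains the main results, Section IV applies them to examples from [4] and [5], and Section V lists open questions.

## II. Preliminaries

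We write $\|\cdot\|$ for the Euclidean norm and the induced operator norm. The space $\mathcal C_\tau=\mathcal C([-\tau,0],\mathbb R^n)$ has the supremum norm $\|\cdot\|_\tau$, and $x_t(\theta)=x(t+\theta)$. The plant is

$$
\dot x(t)=\sum_{l=0}^{p}A_l\,x(t-lr)+Bu(t),\qquad x_0=\varphi\in\mathcal C_\tau, \tag{1}
$$

where $A_l\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $r>0$, $p\ge1$ and $\tau=pr$.

The letters $c,C$ denote positive constants that depend only on the plant and may change from line to line. Constants with subscripts are fixed. We write $X\asymp Y$ if $cY\le X\le CY$.

Put $A(z)=\sum_lA_lz^l$ and
$$
\det(sI-A(z))=s^n+\sum_{j=1}^nP_j(z)s^{n-j}.
$$
The characteristic roots of (1) are the zeros of $\det(sI-A(e^{-sr}))$.

**Definition 1 (Effective Delay).** With the convention $\deg0=0$, set
$$
\tau_*=r\max_{1\le j\le n}\frac{\deg P_j}{j}.
$$

Thus $0\le\tau_*\le\tau$, and $\tau_*=0$ exactly when the characteristic function is a polynomial. The coefficient of $z^{pj}$ in $P_j$ is the corresponding coefficient of the characteristic polynomial of $A_p$. Hence $\tau_*=\tau$ exactly when $A_p$ is not nilpotent.

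The next lemma records what we need from the classical theory of root chains [15].

**Lemma 1.**

(i) If $\beta\ge0$ and $|z|\le e^{\beta r}$, all eigenvalues of $A(z)$ have modulus at most $Ce^{\beta\tau_*}$.

(ii) Let $\tau_*>0$, let $b$ be large, and put $\Omega=e^{b\tau_*}$. There are $d\asymp\Omega$ characteristic roots $\lambda_1,\dots,\lambda_d$ with $|\lambda_k|\asymp\Omega$ such that the numbers $\xi_k=\lambda_k+b$ satisfy $1\le\operatorname{Re}\xi_k\le2$ and

$$
\sum_{k=1}^d\Big\|\int_{-\tau}^\infty e^{-\xi_kt}w(t)\,dt\Big\|^2\le C\|w\|_{L^2}^2\qquad\text{for all }w\in L^2([-\tau,\infty),\mathbb C^n). \tag{2}
$$

*Proof.* The spectral radius of $A(z)$ is comparable to $\max_j|P_j(z)|^{1/j}$. This proves (i).

It also shows that some Puiseux branch of eigenvalues at $z=\infty$ has the form $\gamma_0z^{\tau_*/r}(1+o(1))$ with $\gamma_0\ne0$. Therefore every solution of
$$
s=\gamma_0e^{-s\tau_*}(1+\varepsilon(s))
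$$
is a characteristic root. Here $\varepsilon$ is holomorphic in a left half-plane and tends to zero uniformly as $\operatorname{Re}s\to-\infty$. For $k\in\mathbb N$, set
$$
s_k=\frac1{\tau_*}\Big(2\pi\mathrm ik-\ln k+\log\frac{\gamma_0\tau_*}{2\pi\mathrm i}\Big),
$$
so that $\gamma_0e^{-s_k\tau_*}=2\pi\mathrm ik/\tau_*$. With $s=s_k+\zeta$, the equation becomes $1+o(1)=e^{-\tau_*\zeta}(1+o(1))$ as $k\to\infty$, locally uniformly in $\zeta$. Hurwitz's theorem gives a root $s_k+o(1)$.

Keep those roots whose real parts lie in $[1-b,2-b]$. Their indices and their number are both of order $\Omega$. For large $b$, their mutual distances exceed $\pi/\tau_*$.

Let $F(s)=\int e^{-st}w(t)\,dt$. The discs of radius $\min\{1/2,\pi/(2\tau_*)\}$ about the $\xi_k$ are disjoint and lie in the strip $1/2\le\operatorname{Re}s\le5/2$. By subharmonicity, $\sum_k\|F(\xi_k)\|^2$ is at most a constant times the integral of $\|F\|^2$ over the strip. Plancherel's theorem on vertical lines gives (2). ∎

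We also use the following special case of a theorem of Hörmander. An entire function has *exponential type* if its modulus is at most $Ke^{K|s|}$ for some $K$.

**Theorem 1 ([16]).** Let $g_1,g_2$ be entire functions of exponential type. Suppose that $|g_1(s)|+|g_2(s)|\ge K^{-1}e^{-K|s|}$ on $\mathbb C$ for some $K>0$. Then $G_1g_1+G_2g_2=1$ for some entire functions $G_1,G_2$ of exponential type.

## III. Limits of Event-Triggered Control Algorithms

A *held input* is constant on each interval $[t_i,t_{i+1})$, where the update times $0=t_0<t_1<\cdots$ have no finite accumulation point. The sequence may be finite. Every Zeno-free sample-and-hold controller produces such an input.

Let $N_u(t)$ be the number of update times in $(0,t)$. The input has *dwell time* $h$ if $t_{i+1}-t_i\ge h$ for all $i$. In that case $N_u(t)\le t/h$.

We measure initial functions against the envelope that the solution is to follow:
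$$
\mathcal B_b=\{\varphi\in\mathcal C_\tau:\ \|\varphi(\theta)\|\le e^{-b\theta}\text{ for }-\tau\le\theta\le0\}.
$$
This set contains the unit ball and lies in the ball of radius $e^{b\tau}$.

**Definition 2 (Optimal Dwell Time).** For $b>0$ and $M\ge1$, let $h^*(b,M)$ be the supremum of all $h$ with the following property. For every $\varphi\in\mathcal B_b$, some held input with dwell time $h$ gives $\|x(t)\|\le Me^{-bt}$ for all $t\ge0$. If there is no such $h$, set $h^*(b,M)=0$.

The update times and values may depend on $\varphi$ in any way. An upper bound on $h^*$ therefore applies to every triggering rule and every feedback law.

**Theorem 2.** Let $\tau_*>0$. There are $b_0,c_1,L_0>0$, depending only on the plant, for which the following holds. Given $b\ge b_0$ and $M\ge1$, put
$$
L=L(b,M)=L_0+2\ln M+2b(\tau-\tau_*).
$$
Let $\mathcal G(b,M)$ be the set of $\varphi\in\mathcal C_\tau$ for which some held input satisfies
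$$
N_u(L)\le c_1e^{b\tau_*}\qquad\text{and}\qquad\|x(t)\|\le Me^{-bt}\ \text{ on }[-\tau,L].
$$
Then the closure of $\mathcal G(b,M)$ contains no translate of $\mathcal B_b$. In particular,

$$
h^*(b,M)\le Ce^{-b\tau_*}\big(1+\ln M+b(\tau-\tau_*)\big). \tag{3}
$$

*Proof.* Take $\Omega,d,\lambda_k,\xi_k$ from Lemma 1, and put $Q=Me^{b\tau}/\Omega$. We require $L_0\ge1$, so that $L\ge1$ and $M\le Q\le e^{L/2}$. The constants below do not depend on $L_0$ or $c_1$, which are chosen at the end.

*Step 1: modal coordinates.* Choose unit row vectors $q_k$ with $q_k(\lambda_kI-A(e^{-\lambda_kr}))=0$. Define a continuous linear map $\Phi:\mathcal C_\tau\to\mathbb C^d$ by
$$
\Phi_k(\psi)=\frac{q_k}{\lambda_k}\Big[\psi(0)+\sum_{l=1}^pA_l\int_{-lr}^0e^{-\lambda_k(\theta+lr)}\psi(\theta)\,d\theta\Big].
$$
Along solutions of (1), $\frac{d}{dt}\Phi_k(x_t)=\lambda_k\Phi_k(x_t)+\lambda_k^{-1}q_kBu(t)$. Hence

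$$
\Phi_k(\varphi)=e^{-\lambda_kL}\Phi_k(x_L)-\frac{q_k}{\lambda_k}\int_0^Le^{-\lambda_kt}Bu(t)\,dt. \tag{4}
$$

For $\psi\in\mathcal B_b$, apply (2) to the restrictions of $e^{b\theta}\psi(\theta)$ to the intervals $[-lr,0]$. Since $|e^{-\lambda_klr}|\le e^{b\tau}$, we get
$$
\|\Phi(\psi)\|\le C(\sqrt d+e^{b\tau})/\Omega\le Ce^{b\tau}/\Omega.
$$

Now let $\varphi\in\mathcal G(b,M)$, with a corresponding input $u$. Then $x_L\in Me^{-bL}\mathcal B_b$ and $|e^{-\lambda_kL}|\le e^{(b-1)L}$. The first terms on the right of (4) therefore form a vector of norm at most $CQe^{-L}\le Ce^{-L/2}$.

For the input terms, let $\eta=1/\max_k|\lambda_k|\asymp1/\Omega$. For large $b$ we have $\eta\le\min\{1,\tau\}$. Set
$$
w(t)=e^{bt}\int_{[t,t+\eta]\cap[0,L]}Bu(s)\,ds,\qquad-\eta\le t\le L.
$$
Substituting $Bu=\dot x-\sum_lA_lx(\cdot-lr)$ gives

$$
\|w(t)\|\le2M+C\eta Me^{b\tau}\le CQ. \tag{5}
$$

By Fubini's theorem,
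$$
\int_{-\eta}^Le^{-\xi_kt}w(t)\,dt=\frac{e^{\lambda_k\eta}-1}{\lambda_k}\int_0^Le^{-\lambda_ks}Bu(s)\,ds.
$$
Since $c\le|\lambda_k\eta|\le1$, we have $|e^{\lambda_k\eta}-1|\ge c$. By (2), the linear map
$$
(\Psi w)_k=-\frac{q_k}{e^{\lambda_k\eta}-1}\int_{-\eta}^Le^{-\xi_kt}w(t)\,dt
$$
has norm at most $C$ from $L^2$ to $\mathbb C^d$. Identity (4) now yields

$$
\|\Phi(\varphi)-\Psi w\|\le Ce^{-L/2}. \tag{6}
$$

*Step 2: covering the image of $\mathcal G(b,M)$.* The function $e^{-bt}w(t)$ is piecewise affine, with at most $\nu=2\lfloor c_1\Omega\rfloor+2$ breakpoints. Let $R=\lceil e^{3L}\rceil$ and divide $[-\eta,L]$ into $\nu R$ equal cells. Select $\nu$ cells that together contain all the breakpoints, and replace $w$ by zero on them. By (5) and $L+1\le e^L$, this changes $w$ in $L^2$ by at most
$$
CQ\sqrt{(L+1)/R}\le Ce^{-L/2}.
$$

There are at most $\binom{\nu R}{\nu}\le(eR)^\nu$ selections. For each selection, the modified function lies in a fixed real linear space of dimension at most $2n(\nu+1)$. Its $L^2$ norm is at most $Ce^L$. The ball of that radius in this space is covered by $(Ce^{3L/2})^{2n(\nu+1)}$ balls of radius $e^{-L/2}$.

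Together with (6), this shows that $\Phi(\mathcal G(b,M))$ is covered by at most $e^{C_1L\nu}$ closed balls of radius $C_2e^{-L/2}$. By continuity, the same balls cover the image of the closure.

*Step 3: a translate of $\mathcal B_b$ needs more balls.* Divide $[-r,0]$ into $J=\lceil r\max_k|\xi_k|\rceil\asymp\Omega$ equal intervals. Let $\phi_j$ be the symmetric tent function of height $n^{-1/2}$ supported on the $j$th interval. Fix $\varphi_0\in\mathcal C_\tau$. For $y=(y_1,\dots,y_J)$ with $y_j\in[-1,1]^n$, put
$$
\varphi_y(\theta)=\varphi_0(\theta)+e^{-b\theta}\sum_jy_j\phi_j(\theta).
$$
Then $\varphi_y\in\varphi_0+\mathcal B_b$. By the choice of $q_k$, we have $\Phi(\varphi_y)=\Phi(\varphi_0)+Wy$, where
$$
(Wy)_k=q_k(I-\lambda_k^{-1}A_0)\sum_jy_j\int e^{-\xi_k\theta}\phi_j(\theta)\,d\theta.
$$
For large $b$, the row vectors $q_k(I-\lambda_k^{-1}A_0)$ have norms in $[1/2,2]$.

Regard $W$ as a real linear map from $\mathbb R^{nJ}$ to $\mathbb R^{2d}$. By (2), $\|W\|^2\le C/\Omega$. On the support of $\phi_j$, the function $e^{-\xi_k\theta}$ has modulus at least one, and its argument varies by at most one radian. Each integral above therefore has modulus at least $c/\Omega$. So the squared Frobenius norm of $W$ is at least $c\,dJ/\Omega^2\ge c$.

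Let $D$ be the number of singular values of $W$ that are at least $\varepsilon\Omega^{-1/2}$. The two norm bounds give
$$
c\le CD/\Omega+nJ\varepsilon^2/\Omega.
$$
We fix a small constant $\varepsilon>0$ and obtain $D\ge c_2\Omega$. Let $\Pi$ be the $D\times nJ$ matrix whose rows are the corresponding orthonormal right singular vectors. Then $\|Wy\|\ge\varepsilon\Omega^{-1/2}\|\Pi y\|$ for all $y\in\mathbb R^{nJ}$.

Take $y$ uniformly distributed in $[-1,1]^{nJ}$. By the Cauchy–Binet formula, the squares of the $D\times D$ minors of $\Pi$ sum to one. Some minor therefore has modulus at least $2^{-nJ/2}$. Conditioning on the coordinates outside this minor shows that the density of $\Pi y$ is at most $2^{nJ/2}\le C^D$.

If $Wy$ lies in a given ball of radius $\varrho$, then $\Pi y$ lies in a fixed ball of radius $2\varrho\sqrt\Omega/\varepsilon$ in $\mathbb R^D$. That ball has volume at most $(C\varrho\sqrt{\Omega/D})^D\le(C\varrho)^D$. Combining this with Step 2 gives
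$$
\operatorname{Prob}\big\{\varphi_y\in\overline{\mathcal G(b,M)}\big\}\le e^{C_1L\nu}\big(C_3e^{-L/2}\big)^D.
$$

Choose $L_0=\max\{1,4\ln C_3\}$ and $c_1=c_2/(16C_1)$. The right side is then at most $\exp(L(C_1\nu-D/4))$. This is less than one for large $b$, which proves the first assertion.

Finally, an input with dwell time $h\ge L/(c_1\Omega)$ has $N_u(L)\le c_1\Omega$. Since $\mathcal B_b\not\subset\mathcal G(b,M)$, inequality (3) follows. ∎

**Remark 1.** No bound on the size of the input was assumed. The proof also applies to piecewise polynomial inputs of fixed degree, since only the dimension count in Step 2 changes. A hold of higher order can thus improve only the constants in (3).

The obstruction passes to nonlinear systems through their linearization.

**Corollary 1.** Consider $\dot x=f(x_t,u)$, where
$$
f(\psi,u)=\sum_lA_l\psi(-lr)+Bu+o(\|\psi\|_\tau+\|u\|)
$$
near zero and the linear part has $\tau_*>0$. Fix $b\ge b_0$, $M\ge1$ and $\bar u>0$, and let $L=L(b,2M)$. There is $\varphi\in\mathcal B_b$ such that the following holds for all small $\delta>0$. If a held input satisfies $\|u\|\le\delta\bar u$, and a solution from $\delta\varphi$ satisfies $\|x(t)\|\le\delta Me^{-bt}$ on $[0,L]$, then $N_u(L)>c_1e^{b\tau_*}$.

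*Proof.* Take $\varphi\in\mathcal B_b\setminus\mathcal G(b,2M)$. On $[0,L]$, the function $x/\delta$ solves (1) with input $u/\delta$ and an additive error. The error tends to zero with $\delta$, uniformly over the inputs in question. By Gronwall's inequality, the solution of (1) with data $(\varphi,u/\delta)$ is within $e^{-bL}$ of $x/\delta$ for small $\delta$. It is therefore bounded by $2Me^{-bt}$ on $[-\tau,L]$. Since $\varphi\notin\mathcal G(b,2M)$, the claim follows. ∎

The input bound in Corollary 1 holds automatically for $u=k(x(t_i))$ with $k$ locally Lipschitz and $k(0)=0$, as in [4].

We turn to attainability. With linear comparison functions, the rule of [4] reads

$$
u(t)=Kx(t_i),\qquad t_{i+1}=\inf\{t>t_i:\ \|x(t_i)-x(t)\|=\sigma\|x(t)\|+ae^{-bt}\}. \tag{7}
$$

**Theorem 3.** Suppose that $\operatorname{rank}B=n$. Let $b>0$, $a>0$, $\sigma\ge0$ and $\sigma+a\le1/2$. Put $\Gamma=\sum_l\|A_l\|e^{blr}$ and $\kappa=2(b+\Gamma)$, and choose $K$ with $BK=-\kappa I$. For every $\varphi\in\mathcal B_b$, rule (7) gives
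$$
\|x(t)\|\le e^{-bt}\quad(t\ge0),\qquad t_{i+1}-t_i\ge\frac{a}{3(b+\Gamma)}.
$$
If, in addition, $A_p$ is not nilpotent, then for fixed $a$ and $M$ this dwell time is within a constant factor of $h^*(b,M)$ as $b\to\infty$.

*Proof.* Suppose that $e^{bt}\|x(t)\|$ first reaches a level $\varrho>1$ at some time before any accumulation of events. Its left derivative at that time is at most
$$
(b+\Gamma-\kappa)\varrho+\kappa(\sigma\varrho+a)=\kappa(\sigma\varrho+a-\varrho/2)<0,
$$
which is impossible. Hence $\|x(t)\|\le e^{-bt}$ as long as the solution is defined.

It follows that $\|\dot x\|\le(\Gamma+\kappa)e^{-bt_i}$ on $[t_i,t_{i+1})$. For $T=t_{i+1}-t_i$, rule (7) gives
$$
a(1-bT)\le ae^{-bT}\le(\Gamma+\kappa)T.
$$
This proves the dwell-time bound, and the solution is therefore global. The last assertion follows from $b+\Gamma\le Ce^{b\tau}$ and (3) with $\tau_*=\tau$. ∎

For these plants, then, no controller with bounded overshoot avoids the factor $e^{-b\tau}$. Bound (3) still leaves room for gains when the overshoot is large or $\tau_*<\tau$. The next two lemmas realize these gains.

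For $v\in L^1([0,1],\mathbb C)$, write $\hat v(s)=\int_0^1e^{-s\theta}v(\theta)\,d\theta$. Set
$$
\alpha_1=\frac1{2n},\qquad\alpha_2=\frac{\sqrt2}{2n},\qquad
\Theta=\{k_1\alpha_1+k_2\alpha_2:\ k_1,k_2\in\mathbb Z_{\ge0},\ k_1+k_2\le n\}\cup\{1\}.
$$

**Lemma 2.** For each $\mu\in\mathbb C^n$ there is a linear map $S_\mu$ from $L^1([0,1],\mathbb C)$ to the step functions on $[0,1]$ with jumps in $\Theta$, such that:

(i) the entire function $\widehat{S_\mu v}(s)-\hat v(s)$ is divisible by $\prod_{k=1}^n(s-\mu_k)$;

(ii) the values of $S_\mu v$ are symmetric entire functions of $\mu$;

(iii) $\|S_\mu v\|_{L^\infty}\le Ce^{C\|\mu\|}\|v\|_{L^1}$.

*Proof.* Let $g_j(s)=(1-e^{-\alpha_js})/s$, the transform of the indicator of $[0,\alpha_j)$. The functions $g_1,g_2$ have no common zero.

Put $\delta_j=\operatorname{dist}(\alpha_js,2\pi\mathrm i\mathbb Z)$, so that $|1-e^{-\alpha_js}|\ge c\min\{1,\delta_j\}$. Suppose that $|s|$ is large and $\delta_1,\delta_2\le1$, with nearest points $2\pi\mathrm ik_1$ and $2\pi\mathrm ik_2$. Then $0<|k_j|\le C|s|$ and $|2k_1^2-k_2^2|\ge1$. Hence
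$$
\sqrt2\,\delta_1+\delta_2\ge2\pi|\sqrt2k_1-k_2|\ge c/|s|.
$$
It follows that $|g_1|+|g_2|\ge c(1+|s|)^{-2}$ on $\mathbb C$. Theorem 1 provides $G_1,G_2$ of exponential type with $G_1g_1+G_2g_2=1$.

For an entire function $F$ and $\omega\in\mathbb C$, define
$$
(R_j^\omega F)(s)=G_j(s-\omega)\,\frac{F(s)-F(\omega)}{s-\omega}.
$$
Then

$$
F(s)=F(\omega)+\sum_{j=1}^2\big(1-e^{-\alpha_j(s-\omega)}\big)(R_j^\omega F)(s). \tag{8}
$$

For indices in $\{1,2\}$, put $F_{j_0}=G_{j_0}\hat v$ and $F_{j_0\dots j_k}=R_{j_k}^{\mu_k}F_{j_0\dots j_{k-1}}$. Start from $\hat v=\sum_{j_0}g_{j_0}F_{j_0}$ and apply (8) successively with $\omega=\mu_1,\dots,\mu_n$. This writes $\hat v$ as

$$
\sum_{k=0}^{n-1}\ \sum_{j_0,\dots,j_k}F_{j_0\dots j_k}(\mu_{k+1})\,g_{j_0}(s)\prod_{l=1}^k\big(1-e^{\alpha_{j_l}\mu_l}e^{-\alpha_{j_l}s}\big) \tag{9}
$$

plus a remainder. Each term of the remainder contains a factor $\prod_{l=1}^n(1-e^{-\alpha_{j_l}(s-\mu_l)})$. The remainder is therefore divisible by $\prod_l(s-\mu_l)$.

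Expression (9) is the transform of a step function with jumps in $\Theta$, which depends linearly on $v$. Each $F_{j_0\dots j_k}(s)$ is entire in $(s,\mu)$ and bounded by $Ce^{C(|s|+\|\mu\|)}\|v\|_{L^1}$. This follows by induction from Cauchy's estimate and the identity
$$
\frac{F(s)-F(\omega)}{s-\omega}=\int_0^1F'(\omega+t(s-\omega))\,dt.
$$
The step function thus satisfies (i) and (iii) and is entire in $\mu$. Its average over all permutations of $\mu$ also satisfies (ii). ∎

**Lemma 3.** There is $h_0>0$ with the following property. For each $h\in(0,h_0]$ there is a periodic schedule of update times with dwell time $h$ and period $H\le\min\{r,Ch\}$. For every locally integrable input $v$, there is a held input $u$ on this schedule such that

$$
\|x(t)-y(t)\|\le e^{C\Lambda(\beta)}\sum_{l\ge0}e^{-\beta lr}\int_{I_j-lr}\|v(s)\|\,ds \tag{10}
$$

for all $\beta\ge0$, $j\ge0$ and $t\in I_j=[jH,(j+1)H]$. Here $x$ and $y$ solve (1) with the same initial function and with inputs $u$ and $v$, respectively, $v$ is zero for negative times, and
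$$
\Lambda(\beta)=1+\beta(\tau-\tau_*)+he^{\beta\tau_*}.
$$
Moreover, $x(jH)=y(jH)$ for all $j\ge0$.

*Proof.* Let $\gamma$ be the smallest gap in $\Theta$. Put $h_0=\gamma r$, $N=\lfloor\gamma r/h\rfloor$ and $H=r/N$. Then $h\le\gamma H\le2h$. The schedule consists of the times $(j+\theta)H$ with $j\ge0$ and $\theta\in\Theta$.

Let $S(z)$ be the map $S_\mu$, where $\mu$ lists the eigenvalues of $HA(z)$ with multiplicity. The homogeneous Taylor components of a symmetric entire function are polynomials in the elementary symmetric functions. Hence $S(z)\psi$ is entire in $z$. Let $S(z)$ act componentwise on $\psi\in L^1([0,1],\mathbb C^m)$, and define
$$
(E(z)\psi)(\theta)=H\int_0^\theta e^{HA(z)(\theta-\vartheta)}B\,(S(z)\psi-\psi)(\vartheta)\,d\vartheta.
$$
This function vanishes at $\theta=0$. It also vanishes at $\theta=1$, by Lemma 2(i) and the Cayley–Hamilton theorem applied to each component of $\psi$.

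Expand $S(z)\psi=\sum_lz^lS_l\psi$ and $E(z)\psi=\sum_lz^lE_l\psi$, and set $E_l=0$ for $l<0$. Each $E_l\psi$ vanishes at both endpoints. Comparing coefficients gives

$$
(E_l\psi)'=H\sum_{k=0}^pA_kE_{l-k}\psi+HB(S_l\psi-\delta_{l0}\psi), \tag{11}
$$

where $\delta_{l0}$ is the Kronecker symbol.

Write $v_j(\theta)=v((j+\theta)H)$. For $j\in\mathbb Z$ and $0\le\theta<1$, define
$$
u((j+\theta)H)=\operatorname{Re}\sum_{l\ge0}(S_lv_{j-lN})(\theta),\qquad
\Delta((j+\theta)H)=\operatorname{Re}\sum_{l\ge0}(E_lv_{j-lN})(\theta).
$$
Both sums are finite. The function $\Delta$ is continuous, and it vanishes for $t\le0$ and at every $jH$. By (11) and $NH=r$, it solves (1) with input $u-v$. Therefore $\Delta=x-y$.

It remains to estimate $E_l$. On the circle $|z|=e^{\beta r}$, Lemma 1(i) bounds the spectral radius $\rho(Z)$ of $Z=HA(z)$ by $Che^{\beta\tau_*}$. Also,
$$
1+\|Z\|\le C(1+he^{\beta\tau})\le Ce^{\Lambda(\beta)}.
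$$
The Schur form gives the standard estimate [17]
$$
\|e^{Z\theta}\|\le C(1+\|Z\|)^{n-1}e^{\rho(Z)},\qquad0\le\theta\le1.
$$
With Lemma 2(iii) and Cauchy's estimate, we obtain
$$
\|E_l\psi\|_{L^\infty}\le He^{C\Lambda(\beta)}e^{-\beta lr}\|\psi\|_{L^1}.
$$
Since $H\|v_{j-lN}\|_{L^1}=\int_{I_j-lr}\|v\|$, this proves (10). ∎

We apply Lemma 3 to plants that an unrestricted input can bring to rest.

**Assumption III.1 (Null Controllability).** There are $T_0,C_0>0$ such that every $\varphi\in\mathcal C_\tau$ admits an input $v$ with $\|v\|_{L^1}\le C_0\|\varphi\|_\tau$ for which both $v$ and the solution vanish on $[T_0,\infty)$.

The assumption holds if $\operatorname{rank}B=n$. Its relation to the spectral rank condition is studied in [18]. Example 2 verifies it for an underactuated plant.

**Theorem 4.**

1) Let $\tau_*>0$ and let Assumption III.1 hold. For each $h\in(0,h_0]$ and $\varphi\in\mathcal C_\tau$, a single held input on the schedule of Lemma 3 gives

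$$
\|x(t)\|\le\exp\big(C(1+b+he^{b\tau_*})-bt\big)\|\varphi\|_\tau\qquad\text{for all }t\ge0,\ b\ge0. \tag{12}
$$

Moreover, there is $C_*>0$ such that, for large $b$,
$$
h^*(b,M)\asymp e^{-b\tau_*}\ln M\qquad\text{whenever }C_*b\le\ln M\le e^{b\tau_*}.
$$

2) If $\operatorname{rank}B=n$ and $A_p$ is not nilpotent, then, for large $b$,
$$
h^*(b,M)\asymp e^{-b\tau}(1+\ln M)\qquad\text{whenever }0\le\ln M\le e^{b\tau}.
$$

*Proof.* Write $\Omega=e^{b\tau_*}$. Both upper bounds on $h^*$ follow from (3).

1) Apply Lemma 3 to the input $v$ of Assumption III.1, with $\beta=b$. Only indices with $lr\ge t-r-T_0$ contribute to (10), and the intervals $I_j-lr$ have disjoint interiors. The sum in (10) is therefore at most $C_0e^{-b(t-r-T_0)}\|\varphi\|_\tau$. Gronwall's inequality and $y=0$ on $[T_0,\infty)$ give $\|y(t)\|\le Ce^{b(T_0-t)}\|\varphi\|_\tau$. These estimates prove (12).

For $\varphi\in\mathcal B_b$ we have $\|\varphi\|_\tau\le e^{b\tau}$. When $b\ge1$, the overshoot in (12) is thus at most $\exp(C_4(b+h\Omega))$. Take $C_*=2C_4$ and
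$$
h=\min\{h_0,1/(2C_4)\}\,\Omega^{-1}\ln M.
$$
In the stated range, $h\le h_0$ and the overshoot is at most $M$.

2) Here $\tau_*=\tau$. For $\varphi\in\mathcal B_b$, let $v$ be the input of Theorem 3 with $\sigma=0$ and $a=1/2$. Then $\|y(t)\|\le e^{-bt}$. The held sample has norm at most $\frac32e^{-bt}$, so $\|v(t)\|\le C\Omega e^{-bt}$. For $t\in I_j$, it follows that
$$
\int_{I_j-lr}\|v\|\le Ch\Omega\,e^{bH}e^{blr}e^{-bt}.
$$
Apply (10) with $\beta=b+1$ and use $bH\le Ch\Omega$. This gives
$$
\|x(t)\|\le\exp\big(C_5(1+h\Omega)\big)e^{-bt}.
$$
If $\ln M\ge2C_5$, choose $h$ as in part 1, with $C_5$ in place of $C_4$. If $\ln M<2C_5$, Theorem 3 already gives $h^*(b,M)\ge c/\Omega$. ∎

**Remark 2.** The schedule of Lemma 3 does not depend on $\varphi$. In the range of part 1, state-dependent timing can therefore improve the optimal dwell time by at most a constant factor. The held values, however, are computed from the exact model and the whole initial function. Rule (7) needs only the current state, the last sample and the time.

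Estimate (12) holds for all $b$ at once, so the decay is faster than any exponential. Our last theorem identifies its order. For $\tau_*>0$, define
$$
\ell(x)=\limsup_{t\to\infty}\ t\,\|x(t)\|^{\tau_*/t}.
$$
This is the infimum of the numbers $q>0$ for which $\|x(t)\|\le(q/t)^{t/\tau_*}$ for all large $t$.

**Theorem 5.** Let $\tau_*>0$.

1) There is a dense $G_\delta$ set $\mathcal R\subset\mathcal C_\tau$ with the following property. If $\varphi\in\mathcal R$, $h>0$, and a held input satisfies $\limsup_{t\to\infty}N_u(t)/t\le1/h$, then $\ell(x)\ge ch$. No held input brings any $\varphi\in\mathcal R$ to rest in finite time.

2) Under Assumption III.1, for every $h\in(0,h_0]$ and every $\varphi\in\mathcal C_\tau$, some held input with dwell time $h$ gives $\ell(x)\le Ch$.

*Proof.* 1) For rational $\varrho>0$ and integer $k\ge b_0$, put
$$
\mathcal F_{\varrho,k}=\bigcap_{b\ge k}e^{-2b\tau}\,\overline{\mathcal G\big(b,\exp(\varrho e^{b\tau_*})\big)}.
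$$
By Theorem 2, the set with index $b$ in this intersection contains no closed ball of radius $e^{-b\tau}$. So $\mathcal F_{\varrho,k}$ is closed and has empty interior. Let $\mathcal R$ be the complement of the union of these sets. It is a dense $G_\delta$ by Baire's theorem.

Suppose that an input as in the statement gives $\ell(x)<q:=c_1\tau_*h/8$. Then $\|x(t)\|\le(q/t)^{t/\tau_*}$ after some time $T>0$. With $\Omega=e^{b\tau_*}$, maximizing $(q\Omega/t)^{t/\tau_*}$ over $t$ gives
$$
\sup_{t\ge-\tau}e^{bt}\|x(t)\|\le e^{bT}\max_{[-\tau,T]}\|x\|+\exp\Big(\frac{q\Omega}{e\tau_*}\Big).
$$
Choose a rational $\varrho\in(c_1h/8,\,c_1h/4)$ and put $M=e^{\varrho\Omega}$. For all large $b$, the scaled solution $e^{2b\tau}x$ is bounded by $Me^{-bt}$ on $[-\tau,\infty)$. Also $L(b,M)=(2\varrho+o(1))\Omega$, so
$$
N_u(L(b,M))\le(2\varrho/h+o(1))\,\Omega\le c_1\Omega
$$
for all large $b$. Hence $\varphi\in\mathcal F_{\varrho,k}$ for some $k$, and $\varphi\notin\mathcal R$.

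If $x$ vanishes after time $T$, then $Bu=0$ after $T+\tau$, and we may set $u=0$ there. The resulting input has finitely many updates and gives $\ell(x)=0$. Again $\varphi\notin\mathcal R$.

2) For $t\ge h$, choose $b$ in (12) with $e^{b\tau_*}=t/h$. Then
$$
\|x(t)\|\le e^{C(1+b+t)}(h/t)^{t/\tau_*}\|\varphi\|_\tau.
$$
Since $b=o(t)$, we obtain $\ell(x)\le e^{C\tau_*}h$. ∎

**Remark 3.** The proof of (12) does not use $\tau_*>0$. When $\tau_*=0$, letting $b\to\infty$ in (12) shows that $x(t)=0$ for $t>C$. Under Assumption III.1, therefore, Zeno-free held inputs can bring every initial function to rest in finite time if and only if $\tau_*=0$.

## IV. Illustrative Examples

**Example 1.** The scalar plant of [3], [4] is
$$
\dot x(t)=-0.1\,x(t-16)+u(t).
$$
Here $\tau_*=\tau=16$. By Theorem 3, rule (7) with $\sigma=0$, $a=1/2$ and $K=-(2b+0.2e^{16b})$ has dwell time at least $1/(6b+0.6e^{16b})$ on $\mathcal B_b$. This bound is about $0.87$ for $b=0.03$, about $0.013$ for $b=0.3$, and about $1.9\times10^{-7}$ for $b=1$.

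The exponential deterioration belongs to the plant. By Theorem 4,
$$
h^*(b,M)\asymp e^{-16b}(1+\ln M)
$$
for large $b$ and $0\le\ln M\le e^{16b}$. A fixed small dwell time $h$ is compatible with every rate $b$. By (3), however, the overshoot must then be at least $\exp(che^{16b})$ for large $b$.

**Example 2.** The machine-tool model used in [5] is
$$
\begin{aligned}
\dot x_1&=x_2+\omega_0x_1^2x_2+u,\\
\dot x_2&=-\omega_2x_1-\omega_1x_2-\omega_3x_1(t-1)-\omega_2x_1^3,
\end{aligned}
$$
and we take all parameters positive. For its linearization,
$$
\det(sI-A(z))=s^2+\omega_1s+\omega_2+\omega_3z.
$$
Thus $\tau=1$, while $\tau_*=1/2$.

To verify Assumption III.1 for the linearization, use $v=\dot x_1-x_2$ to impose $x_1(t)=(1-t)(\varphi_1(0)+\zeta t)$ on $[0,1]$ and $x_1=0$ afterwards. Then $x_2(2)$ is affine in $\zeta$, with slope
$$
-(\omega_2+\omega_3e^{\omega_1})\int_0^1e^{-\omega_1(2-s)}s(1-s)\,ds\ne0.
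$$
The value of $\zeta$ that gives $x_2(2)=0$ is a bounded linear functional of $\varphi$. With this value, $x$ and $v$ vanish for $t\ge2$.

For the linearized plant, large $b$ and $M=e^{C_*b}$, the optimal dwell time therefore has order $be^{-b/2}$. This is exponentially longer than $e^{-b\tau}$. With a small dwell time $h$, the fastest generic decay is $(h/t)^{2t}$, up to an exponential factor. For the nonlinear model, Corollary 1 shows that at least $c_1e^{b/2}$ updates are needed before time $L(b,2M)$ for suitable small initial functions.

## V. Conclusions

For linear systems with commensurate delays and $\tau_*>0$, a large decay rate $b$ costs at least of order $e^{b\tau_*}$ updates. Overshoot lengthens the time available for these updates only logarithmically. Under null controllability, this trade-off is sharp in the ranges of Theorem 4, and it leads to the factorial speed limit of Theorem 5. For fully actuated plants with $\tau_*=\tau$ and bounded overshoot, the memoryless rule of [4] already has the best possible order of dwell time.

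Several questions remain open. The optimal constants are unknown, and they would measure how much state-dependent timing gains over a fixed schedule. Our construction needs commensurate delays and an exact model, so distributed and uncertain delays call for other methods. For nonlinear systems we have proved only a local necessary condition.
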